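\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\renewcommand{\v}[1]{\mathbf{#1}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\m{W}}
\newcommand{\M}{\m{M}}
\newcommand{\F}{\m{F}}
\newcommand{\Cov}{\m{C}}
\newcommand{\A}{\m{A}}
\newcommand{\B}{\m{B}}
\newcommand{\I}{\m{I}}
\newcommand{\w}{\v{w}}
\newcommand{\z}{\v{z}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Learning Ordered Principal Components from Random Weights, With and Without Recurrent Neural Dynamics}
\author{Claude}
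\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By inserting a diagonal matrix $\La=\diag(\lambda_1,\dots,\lambda_K)$ into the similarity matching objective, Minden, Pehlevan, and Chklovskii obtained Hebbian/anti-Hebbian networks for Principal Component Analysis (PCA) whose output can be computed in two steps, with no fixed-point iteration. They showed that the ordered principal components are locally stable when the ratio $\tau$ of the learning rates is small enough. Here, we prove convergence from distant initial weights. With exact matrix inversion, for every $\tau<\lambda_K^2$, every positive definite initial lateral matrix, and almost every initial feed-forward matrix, the network converges exponentially to the ordered principal components. This range of $\tau$ does not depend on the data and cannot be extended past $\lambda_{K-1}^2$. For the iteration-free networks, for both projection and whitening, we prove convergence from almost any given initialization once the entries of $\La$ are sufficiently separated and $\tau$ is small. The online algorithms then converge with high probability. Separation cannot simply be dropped: for some $\La$ near the identity, the iteration-free projection network has a spurious fixed point that is stable for all $\tau\le1$.
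\end{abstract}

\section{Introduction}
A neural circuit that learns from a sensory stream cannot expect its synapses to start near their final values. A model of such learning should therefore work from uninformed initial weights. Similarity matching provides models of dimensionality reduction in which local learning rules follow from an objective function \cite{whydo}. Minden, Pehlevan, and Chklovskii \cite{mpc} weighted this objective so that each neuron extracts one principal component and the lateral weight matrix is diagonal at the solution. They then replaced the inverse of that matrix by a first-order expansion, which removes the need for fast recurrent dynamics.

However, the guarantees in \cite{mpc} are local. They state that the desired fixed points are linearly stable when the ratio $\tau$ of feed-forward to lateral learning rates is below an unspecified threshold. Away from these points the expansion need not be accurate, and even with exact inversion the lateral matrix can become singular in finite time. Convergence of the online algorithms was left for future work.

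In this paper, we analyze the same networks far from equilibrium. With exact inversion, we replace local stability by convergence from almost every initialization, for an explicit range of $\tau$ (Theorem~\ref{thm:global}). For the iteration-free networks, we show that well-separated weights give convergence from random initial conditions, offline and online (Theorem~\ref{thm:free} and Corollary~\ref{cor:online}), and that nearly equal weights can create a spurious stable fixed point (Theorem~\ref{thm:spurious}).

The closest global results concern the unweighted network with exact inversion, which learns only a subspace. Lipshutz and Lipshutz \cite{ll} proved convergence from almost every initialization at one ratio of learning rates ($\tau=1$ in our normalization), using an invariant manifold that the weighted network does not share. Centorrino, Bullo, and Russo \cite{cbr} treated the limit of separated time scales, subject to two conjectures. We know of no earlier nonlocal result for the weighted or the iteration-free networks.

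Several of our tools come from older work. Lyapunov functions that combine a payoff with a quadratic form in the velocity go back to Brayton and Moser \cite{bm}, and were used for descent-ascent dynamics by Seung et al.\ \cite{srlh,seung}. Comparing solutions through an indefinite quadratic form is an idea of Smith \cite{smith}. With separated weights, the iteration-free networks resemble the hierarchical network of Rubner and Tavan \cite{rt}, studied by Hornik and Kuan \cite{hk}. We analyze this regime one neuron at a time, as Sanger did for his rule \cite{sanger}, and with a version of Tikhonov's theorem \cite{tikhonov,hopp}. Leen \cite{leen} found unwanted equilibria coexisting with the PCA solution in other Hebbian/anti-Hebbian networks.

\section{Problem Formulation}
Vectors and matrices are set in bold. We write $\ip{\A}{\B}=\tr(\A^\top\B)$, $\|\cdot\|$ for the associated norm, and a dot for the derivative in time $s$. A fixed point is \emph{linearly stable} if all eigenvalues of its Jacobian have negative real part, and \emph{unstable} if one has positive real part. ``Null'' and ``almost every'' refer to Lebesgue measure.

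\subsection{Optimization Problems}
Let $\Cov\in\R^{N\times N}$ be the covariance matrix of the inputs, with eigenvalues $c_1\ge\dots\ge c_N\ge0$ and orthonormal eigenvectors $\v u_1,\dots,\v u_N$. There are $K<N$ output neurons with weights $\La=\diag(\lambda_1,\dots,\lambda_K)$. Throughout, we assume
\begin{equation}\label{eq:assume}
c_1>\dots>c_K>c_{K+1}>0,\qquad \lambda_1>\dots>\lambda_K>0 .
\end{equation}
This is the setting of \cite{mpc} together with $c_{K+1}>0$, which says that the inputs span more than $K$ dimensions.

The network has feed-forward weights $\W\in\R^{K\times N}$ and symmetric lateral weights $\M\in\R^{K\times K}$, and maps an input $\v x$ to the output $\F\v x$. Up to a constant factor, the weighted Principal Subspace Projection (PSP) problem of \cite{mpc} is $\min_\W\max_{\M\succ0}L$, where
\begin{equation}\label{eq:L}
L(\W,\M)=\tfrac12\|\W\|^2-\tfrac12\tr\left(\M^{-1}\W\Cov\W^\top\right)-\tfrac14\ip{\M}{\La\M\La}.
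\end{equation}
For Principal Subspace Whitening (PSW), the last term is $-\frac12\ip{\M}{\La^2}$ instead.

\subsection{Dynamical Systems}
The offline learning rules are
\begin{equation}\label{eq:dyn}
\dot\W=\F\Cov-\W,\qquad
\tau\dot\M=\F\Cov\F^\top-\begin{cases}\La\M\La&\text{(PSP)},\\ \La^2&\text{(PSW)}.\end{cases}
\end{equation}
The \emph{exact} systems use $\F=\M^{-1}\W$ and are defined for $\M\succ0$. The \emph{iteration-free} systems use
\begin{equation}\label{eq:free}
\F=\A\W,\qquad \A=\M_{\rm d}^{-1}-\M_{\rm d}^{-1}\M_{\rm o}\M_{\rm d}^{-1},
\end{equation}
where $\M_{\rm d}$ and $\M_{\rm o}$ are the diagonal and off-diagonal parts of $\M$. They are defined for $\M_{\rm d}\succ0$.

Put $p=3$ for PSP and $p=2$ for PSW. The $2^K$ \emph{principal fixed points} are given by
\begin{equation*}
\M=\diag(c_1,\dots,c_K),\qquad \text{row $k$ of }\W=\pm\lambda_kc_k^{(p-1)/2}\v u_k^\top .
\end{equation*}
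At these points neuron $k$ outputs a multiple of the $k$th principal component.

\section{Results}
We treat exact inversion first, then the iteration-free systems, and then the online algorithms. All proofs are in the appendix.

\subsection{Global Stability of Dynamical Systems}
We begin by recalling the description of the fixed points in \cite[Lemma 3]{mpc}.

\begin{lem}\label{lem:fp}
At a fixed point of exact PSP, $\M=\diag(m_1,\dots,m_K)$ and row $k$ of $\F$ is $\lambda_k\v v_k^\top$, where the $\v v_k$ are orthonormal and $\Cov\v v_k=m_k\v v_k$.
\end{lem}

The linearization computed in \cite{mpc} determines the exact local threshold. For $i<j\le K$, let $t=c_i/c_j$ and
\begin{equation}\label{eq:abg}
a=\lambda_i^2t+\lambda_j^2/t,\qquad b=(t-1)(\lambda_i-\lambda_j)(\lambda_i+\lambda_j/t),\qquad \gamma=(t-1)^2/t .
\end{equation}
Let $\tau_{ij}$ be the smaller root of $(a+\lambda_i\lambda_j-\gamma\tau)(a+b-\gamma\tau)=b\tau$.

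\begin{lem}\label{lem:local}
Consider exact PSP.
\begin{enumerate}
\item[(a)] For every $\tau>0$, the Jacobian at any non-principal fixed point has a positive real eigenvalue.
\item[(b)] The principal fixed points are linearly stable if and only if $\tau<\tau_{ij}$ for all $i<j\le K$. Moreover, $\tau_{ij}>\lambda_i^2$.
\item[(c)] If $K\ge2$ and $\tau>\lambda_{K-1}^2$, the principal fixed points are unstable whenever $c_{K-1}/c_K$ is large enough.
\end{enumerate}
\end{lem}

Our first theorem makes \cite[Theorem 1]{mpc} global and explicit.

\begin{thm}\label{thm:global}
Let $0<\tau<\lambda_K^2$ and fix any $\M_0\succ0$. For almost every $\W_0$, the solution of exact PSP from $(\W_0,\M_0)$ exists for all $s\ge0$ and converges exponentially to a principal fixed point.
\end{thm}

Since $\M_0$ is arbitrary, the theorem covers the usual choice of $\M_0=\I$ with Gaussian $\W_0$. A statement about almost every pair $(\W_0,\M_0)$ would not. By Lemma~\ref{lem:local}(c), no bound on $\tau$ that is independent of the data can exceed $\lambda_{K-1}^2$.

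An exceptional set is needed even for existence. If $\W_0=\m0$, then $M_{ij}/\sqrt{M_{ii}M_{jj}}$ grows like $e^{(\lambda_i-\lambda_j)^2s/(2\tau)}$, so any non-diagonal $\M_0$ becomes singular in finite time. This cannot happen when $\La=\I$ \cite{ll}. Much of the proof consists of showing that almost every solution stays away from singular $\M$.

\subsection{Convergence Without Matrix Inversion}
The iteration-free systems are not descent-ascent flows of $L$, and they need a different argument. When the $\lambda_k$ decrease quickly, the outputs have very different amplitudes. A symmetric lateral synapse then affects the weaker neuron much more than the stronger one, and the network acts as a hierarchy.

To describe the limit, let $\w_1^\top,\dots,\w_K^\top$ be the rows of $\widehat\W=\La^{-1}\W$. Write $\ip{\v a}{\v b}_\Cov=\v a^\top\Cov\v b$, with seminorm $\|\cdot\|_\Cov$. On the set $\widehat\W\Cov\widehat\W^\top\succ0$, let $\v g_1,\dots,\v g_K$ be the unnormalized Gram--Schmidt vectors of $\w_1,\dots,\w_K$ for this product, and consider
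\begin{equation}\label{eq:cascade}
\dot\w_i=\frac{\Cov\v g_i}{m_i}-\w_i,\qquad m_i=\|\v g_i\|_\Cov^{2/p},\qquad i=1,\dots,K .
\end{equation}

\begin{lem}\label{lem:cascade}
For $p\in\{2,3\}$ and almost every $\widehat\W_0$, the solution of \eqref{eq:cascade} exists for all $s\ge0$ and converges to one of the points $\w_i=\pm c_i^{(p-1)/2}\v u_i$, $i=1,\dots,K$. These points are linearly stable.
\end{lem}

\begin{thm}\label{thm:free}
Consider iteration-free PSP or iteration-free PSW. For almost every $\widehat\W_0\in\R^{K\times N}$ and every diagonal $\M_0\succ0$, there is $\rho=\rho(\Cov,\widehat\W_0,\M_0)>0$ with the following property. Whenever
\begin{equation}\label{eq:sep}
\lambda_{k+1}\le\rho\lambda_k\quad(1\le k<K),\qquad 0<\tau\le\rho^2\lambda_K^2,
\end{equation}
the solution from $(\La\widehat\W_0,\M_0)$ exists for all $s\ge0$ and converges to a principal fixed point, which is exponentially stable.
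\end{thm}

The rows of $\widehat\W_0$ need not be orthogonal, normalized, or close to the principal subspace. If $\widehat\W_0$ is drawn from any density, dominated convergence shows that the probability of success tends to one as $\rho\to0$, uniformly over all $\La$ and $\tau$ satisfying \eqref{eq:sep}.

Theorem 3 of \cite{mpc} says that stable fixed points of exact PSP remain stable for iteration-free PSP. The converse is false, and small $\tau$ alone does not suffice in Theorem~\ref{thm:free}.

\begin{thm}\label{thm:spurious}
Let $K=3$ and $N\ge4$. There are $\Cov$ and $\La$ satisfying \eqref{eq:assume}, with $\La$ arbitrarily close to $\I$ and $\lambda_3<1$, such that iteration-free PSP has a fixed point with $\rank\F=2$ and $\F\v u_3=\v0$ that is linearly stable for every $\tau\in(0,1]$. For each sufficiently small $\tau$, it attracts $(\W_0,\I)$ for a nonempty open set of $\W_0$.
\end{thm}

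For these inputs and small $\tau$, starting from $\M_0=\I$ and Gaussian $\W_0$, the exact network succeeds with probability one. The iteration-free network loses the third component with positive probability.

\subsection{Online Algorithms}
Algorithms 1 and 2 of \cite{mpc} compute $\v y_t=\F\v x_t$ with $\F$ from \eqref{eq:free}, and then update
\begin{equation}\label{eq:online}
\W\gets\W+\alpha_t\left(\v y_t\v x_t^\top-\W\right),\qquad
\M\gets\M+\tau^{-1}\alpha_t\left(\v y_t\v y_t^\top-\La\M\La\right),
\end{equation}
with $\La^2$ in place of $\La\M\La$ for PSW. A standard stochastic approximation argument \cite{bmp} carries our theorems over to these algorithms.

\begin{cor}\label{cor:online}
Let the $\v x_t$ be independent, identically distributed and bounded, with $\mathbb E[\v x_t\v x_t^\top]=\Cov$. Fix initial weights and parameters for which Theorem~\ref{thm:free} gives convergence. For every $\epsilon>0$ there is $\bar\alpha>0$ such that, for positive steps with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\le\bar\alpha$, with probability at least $1-\epsilon$ the iterates \eqref{eq:online} are all defined and converge to a principal fixed point. The same holds with $\F=\M^{-1}\W$ in the setting of Theorem~\ref{thm:global}.
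\end{cor}

For example, one may take $\alpha_t=1/(t_0+t)$ with $t_0$ large. The architecture, the local rules, and the $O(KN)$ cost per input are those of \cite{mpc}. We have only chosen the parameters and scaled the initial weights of neuron $k$ by $\lambda_k$.

\section{Discussion}
The matrix $\La$ was introduced in \cite{mpc} to remove a rotational degeneracy, and for that purpose any distinct entries will do. With exact inversion, distinct entries also suffice for convergence from almost every initialization. Without inversion their spacing matters. Separated entries make a symmetric circuit learn like a hierarchical one, whereas nearly equal entries can leave three neurons sharing two components. The second effect cannot be seen at the principal fixed points, where the exact and iteration-free systems have the same linearization.

Our results have three main limitations. The separation $\rho$ in Theorem~\ref{thm:free} is not explicit and depends on the data and the initial weights. Corollary~\ref{cor:online} gives no rate. Global convergence of exact PSP remains open for $\lambda_K^2\le\tau\le\lambda_{K-1}^2$. The PSP simulations in \cite{mpc}, with $\tau=0.5$ and $\lambda_K^2=0.49$, lie just inside this interval, where Lemma~\ref{lem:local} gives local stability for all data.

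\appendix[Proofs]

We use three standard results.
\begin{itemize}
\item \emph{Center-stable manifolds} \cite[Theorem III.7]{shub}. A fixed point of a smooth vector field has an open neighborhood $\mathcal N$ and a $C^1$ manifold $\mathcal S$ through it that contains every forward orbit staying in $\mathcal N$. At the fixed point, $\mathcal S$ is tangent to the sum of the generalized eigenspaces with nonpositive real part. Countably many such neighborhoods cover the unstable fixed points, so the initial conditions converging to an unstable fixed point form a null set.
\item \emph{The {\L}ojasiewicz inequality} \cite{loj}. If $V$ is real analytic and equals $V_\infty$ on a compact set, then $|V-V_\infty|^\theta\le\mathrm{const}\cdot\|\nabla V\|$ near that set, for some $\theta\in(0,1)$.
\item \emph{The converse Lyapunov theorem} \cite{wilson}. On the basin of an asymptotically stable fixed point of a smooth field $\v f$, there is a smooth $U\ge0$ with compact sublevel sets that vanishes only at the fixed point and has $\nabla U\cdot\v f<0$ elsewhere.
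\end{itemize}
We also need two general lemmas. The first produces null sets.

\begin{lem}\label{lem:null}
Let $\v y(s;\v a)\in\R^n$, $0\le s<T_{\v a}$, be curves depending smoothly on $\v a=\v y(0;\v a)$, with each set $\{\v a:T_{\v a}>s\}$ open. Suppose that $\v y$ and $\dot{\v y}$ are bounded, uniformly for $\v a$ in bounded sets, and that $\|\v y(s;\v a)-\v y(s;\v b)\|\ge e^{-s}\|\v a-\v b\|$ while both curves exist. Then the following sets are null:
\begin{enumerate}
\item[(i)] the set of $\v a$ with $T_{\v a}<\infty$ and $(T_{\v a},\v y(T_{\v a}^-;\v a))\in\mathcal Z$, where $\mathcal Z\subset\R\times\R^n$ is any given finite union of manifolds of dimension less than $n$;
\item[(ii)] the set of $\v a$ with $T_{\v a}=\infty$ and $|\det\partial_{\v a}\v y(s;\v a)|\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
Restrict $\v a$ to a ball. If $T_{\v a}\le T_{\v b}\le T$, then
\[
\|\v a-\v b\|\le e^T\left(\|\v y(T_{\v a}^-;\v a)-\v y(T_{\v b}^-;\v b)\|+\mathrm{const}\cdot|T_{\v a}-T_{\v b}|\right).
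\]
So the part of the set in (i) with $T_{\v a}\le T$ is a Lipschitz image of a subset of $\mathcal Z$, and is null. For (ii), the maps $\v a\mapsto\v y(s;\v a)$ are injective with images in one bounded set. Hence $\int|\det\partial_{\v a}\v y|\,d\v a$ is bounded in $s$, and Fatou's lemma applies.
\end{proof}

The second is a form of Tikhonov's theorem \cite{tikhonov,hopp}. We prove it because we need uniformity in the rates on an infinite time interval.

\begin{lem}\label{lem:scales}
Let $\v H_1,\dots,\v H_m$ be smooth functions of $\z=(\z_1,\dots,\z_m)$ on a product of open sets containing $\v0$. Call $\dot\z_j=\v H_j(\v0,\dots,\v0,\z_j,\dots,\z_m)$, with $\z_{j+1},\dots,\z_m$ frozen, the $j$th \emph{layer}. Suppose that $\z_j=\v0$ is a linearly stable fixed point of each layer, for all frozen values. Let $\z^0$ be such that, with the frozen values taken from $\z^0$, each layer carries $\z_j^0$ to $\v0$.

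Then there are a compact set $\mathcal K$ and $\eta>0$ with the following property. If the rates $\kappa_j>0$ satisfy $\kappa_{j+1}\le\eta\kappa_j$, and the smooth functions $\v r_j$ satisfy $\|\v r_j(\z)\|\le\eta\|\z\|$ on $\mathcal K$, then $\v0$ is exponentially stable for $\dot\z_j=\kappa_j(\v H_j+\v r_j)$ and attracts $\z^0$.
\end{lem}
\begin{proof}
The $m$ layer orbits form a path from $\z^0$ to $\v0$. Let $\mathcal K$ be a product of compact sets containing this path in its interior. Let $\m J_j$ be the Jacobian of layer $j$ at $\z_j=\v0$, and let $\m P_j\succ0$ solve $\m J_j^\top\m P_j+\m P_j\m J_j=-\I$. Both depend smoothly on the later blocks only, so $\dot{\m P}_j=O(\eta\kappa_j)$ on $\mathcal K$. Put $n_j=(\z_j^\top\m P_j\z_j)^{1/2}$. Since $\v H_j=\m J_j\z_j+O(\|\z_j\|^2+\sum_{l<j}\|\z_l\|)$, there are $a,b,\theta>0$, independent of the rates and of $\eta\le1$, such that the upper right derivative obeys
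\[
D^+n_j\le\kappa_j\Big(-2an_j+b\sum_{l<j}n_l+b\eta\|\z\|\Big)\qquad\text{if }\z\in\mathcal K\text{ and }n_1,\dots,n_j\le\theta .
\]
Choose $\omega\in(0,1)$ with $mb\omega\le a$, and set $R_j=\max_{l\le j}\omega^ln_l$. If $l$ attains this maximum, then $n_k\le\omega n_l$ for $k<l$. So, while $R_j\le\omega^m\theta$,
\[
D^+(\omega^ln_l)\le\kappa_l\left(-aR_j+b\eta\|\z\|\right).
\]
This has two consequences for small $\eta$. First, if $R_j(s_0)<\omega^m\theta$, then $R_j\le\max\{R_j(s_0),O(\eta)\}$ for as long afterwards as $\z\in\mathcal K$. Second, since $\|\z\|=O(R_m)$, the function $R_m$ decays exponentially on a neighborhood $\mathcal N$ of $\v0$ that does not depend on the rates or the $\v r_j$.

It remains to show that, along any sequence of admissible systems with $\eta\to0$, the solutions eventually reach $\mathcal N$. We claim that there are times $s_j$ with $\z(s_j)\to(\v0,\dots,\v0,\z^0_{j+1},\dots,\z^0_m)$. Take $s_0=0$. Given $s_{j-1}$, use the time $\kappa_j(s-s_{j-1})$. On bounded intervals, and until $\z$ leaves $\mathcal K$, the earlier blocks tend to zero by the first consequence and the later blocks move by $O(\eta)$. By Gronwall's inequality, $\z_j$ converges uniformly to the layer solution, and in particular $\z$ does not leave $\mathcal K$. The layer solution tends to zero, so a diagonal argument gives $s_j$. The case $j=m$ completes the proof.
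\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
At a fixed point, $\F\Cov=\M\F$ and $\M\F\F^\top=\F\Cov\F^\top=\La\M\La$. This matrix is symmetric, so $\M$ commutes with $\F\F^\top$ and hence with $\La\M\La$. Equivalently, $\M\La\M$ commutes with $\La$, and is therefore diagonal. The matrix $\La^{1/2}\M\La^{1/2}$ is the positive square root of $\La^{1/2}\M\La\M\La^{1/2}$, so $\M$ is diagonal. Then $\F\F^\top=\La^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Extend the $\v v_k$ to an orthonormal eigenbasis of $\Cov$ with eigenvalues $m_1,\dots,m_N$. Put $x_{ij}=(\delta\W\v v_j)_i$ and $h_{ij}=\delta M_{ij}$. For $j>K$, the linearization is $\dot x_{ij}=(m_j/m_i-1)x_{ij}$. For $i,j\le K$, it is
\[
\dot x_{ij}=\frac{m_j}{m_i}(x_{ij}-\lambda_jh_{ij})-x_{ij},\qquad
\tau\dot h_{ij}=\frac{\lambda_jm_j}{m_i}(x_{ij}-\lambda_jh_{ij})+\frac{\lambda_im_i}{m_j}(x_{ji}-\lambda_ih_{ij})-\lambda_i\lambda_jh_{ij}.
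\]
The block $i=j$ has the stable characteristic polynomial $\tau\nu^2+3\lambda_i^2\nu+2\lambda_i^2$. For $i<j$, the block $(x_{ij},x_{ji},h_{ij})$ has the characteristic polynomial
\begin{equation}\label{eq:cubic}
\tau\nu^3+(y+\lambda_i\lambda_j)\nu^2+(y+b)\nu+b,\qquad y=a-\gamma\tau,
\end{equation}
with $a,b,\gamma$ given by \eqref{eq:abg} at $t=m_i/m_j$.

At a non-principal fixed point, $m_i<m_j$ for some $i\le K$ and $j>i$. If $j>K$, then $m_j/m_i-1>0$ is an eigenvalue. If $j\le K$, then $b<0$ and \eqref{eq:cubic} has a positive root. This proves (a).

At a principal fixed point, $t>1$ and $b>0$. By the Routh--Hurwitz criterion, \eqref{eq:cubic} is stable exactly when $y+\lambda_i\lambda_j$ and $y+b$ are positive and their product exceeds $b\tau$. Both are positive at $\tau=0$ and decrease linearly in $\tau$, so this means $\tau<\tau_{ij}$. If $\tau\le\lambda_i^2$, then $y\ge\lambda_i^2(2-1/t)+\lambda_j^2/t>\tau$, and the criterion holds. This proves (b). If $\tau>\lambda_i^2$, then $y\to-\infty$ as $t\to\infty$, so the sum of the roots becomes positive. Taking $(i,j)=(K-1,K)$ proves (c).
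\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Write the system as $\dot\z=\v f(\z)$ with $\z=(\W,\M)$, and let $[0,T)$ be the maximal interval of existence.

\emph{Step 1: An indefinite quadratic form.} For $\bxi=(\delta\W,\delta\M)$, put $\delta\F=\M^{-1}(\delta\W-\delta\M\,\F)$ and
\[
Q(\bxi)=\|\delta\W\|^2-\tfrac\tau2\|\delta\M\|^2,\qquad G(\bxi)=\|\M^{1/2}\delta\F\,\Cov^{1/2}\|^2 .
\]
We also write $Q(\cdot,\cdot)$ for the associated bilinear form. The variational equations are
\begin{equation}\label{eq:var}
\delta\dot\W=\delta\F\,\Cov-\delta\W,\qquad \tau\,\delta\dot\M=\delta\F\,\Cov\F^\top+\F\Cov\,\delta\F^\top-\La\,\delta\M\,\La .
\end{equation}
Since $\ip{\delta\W-\delta\M\,\F}{\delta\F\,\Cov}=G$, their solutions satisfy, for every $\beta$,
\begin{equation}\label{eq:cone}
\begin{aligned}
\tfrac12\dot Q+\beta Q&=G+(\beta-1)\|\delta\W\|^2+\tfrac12\ip{\delta\M}{\La\,\delta\M\,\La}-\tfrac{\beta\tau}2\|\delta\M\|^2\\
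&\ge G+(\beta-1)\|\delta\W\|^2+\tfrac12(\lambda_K^2-\beta\tau)\|\delta\M\|^2 .
\end{aligned}
\end{equation}
The difference of two solutions satisfies \eqref{eq:var} exactly, with $\M$ and $\F$ replaced by their averages over the two solutions, and with $\delta\F$ the difference of the filters. So \eqref{eq:cone} holds for differences too. With $\beta=1$, it shows that two solutions with the same $\M_0$ obey
\begin{equation}\label{eq:expand}
\|\W(s)-\widetilde\W(s)\|^2\ge Q\big(\z(s)-\tilde\z(s)\big)\ge e^{-2s}\|\W_0-\widetilde\W_0\|^2 .
\end{equation}

From \eqref{eq:L}, $\nabla_\W L=-\dot\W$ and $\nabla_\M L=\frac\tau2\dot\M$. That is,
\begin{equation}\label{eq:grad}
DL(\z)\bxi=-Q(\v f(\z),\bxi).
\end{equation}
Fix $\beta\in(1,\lambda_K^2/\tau)$ and put $V=\beta L-\frac12Q(\v f)$. The velocity $\dot\z$ solves \eqref{eq:var}, so \eqref{eq:cone} and \eqref{eq:grad} give
\begin{equation}\label{eq:lyap}
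\dot V\le-\epsilon\|\dot\z\|^2\qquad\text{for some }\epsilon>0 .
\end{equation}

\emph{Step 2: Bounds.} All constants in this step are uniform on $[0,T)$ and for $\W_0$ in bounded sets. Since $\ip{\W}{\F\Cov}=\ip{\M}{\F\Cov\F^\top}$, a cancellation like the one in \cite{ll} gives
\[
\tfrac{d}{ds}\left(\|\W\|^2-\tau\|\M\|^2\right)=-2\|\W\|^2+2\ip{\M}{\La\M\La}\ge-2\left(\|\W\|^2-\tau\|\M\|^2\right).
\]
Hence $\tau\|\M\|^2\le\|\W\|^2+\tau\|\M_0\|^2$, and $\tr\M\le\sqrt{K/\tau}\,\|\W\|+\mathrm{const}$. Choose $\eta>0$ with $\eta\lambda_1^2\sqrt{K/\tau}\le\frac12$, and put $\phi=\|\F\Cov^{1/2}\|$. The function $u=\|\W\|-\eta\tau\tr\M$ satisfies $\frac12\|\W\|-\mathrm{const}\le u\le\|\W\|$, and for almost every $s$,
\[
\dot u\le\sqrt{c_1}\,\phi-\|\W\|-\eta\phi^2+\eta\lambda_1^2\tr\M\le\mathrm{const}-\tfrac12u .
\]
So $\W$ and $\M$ are bounded. Now
\[
V=\beta L-\tfrac12\|\F\Cov-\W\|^2+\tfrac1{4\tau}\|\F\Cov\F^\top-\La\M\La\|^2\ge\frac{\phi^4}{4\tau K}-\mathrm{const}\cdot(1+\phi^2).
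\]
As $V$ decreases, $\phi$ is bounded. Thus $\dot\z$ is bounded and $V$ is bounded below, and \eqref{eq:lyap} gives $\int_0^T\|\dot\z\|^2ds<\infty$. With \eqref{eq:expand}, we see that Lemma~\ref{lem:null} applies to the curves $\W(s;\W_0)$, with $n=KN$.

\emph{Step 3: Almost every solution is global.} If $T<\infty$, then $\z(s)$ has a limit as $s\to T$, and $\M(T^-)$ is singular. Since $\W\Cov^{1/2}=\M\F\Cov^{1/2}$ and $\phi$ is bounded, $\W(T^-)\Cov^{1/2}$ has rank less than $K$. The matrices $\W$ with this property form a finite union of manifolds of codimension at least $\rank\Cov-K+1\ge2$. Its product with the time axis has dimension less than $KN$. By Lemma~\ref{lem:null}(i), $T=\infty$ for almost every $\W_0$.

\emph{Step 4: Almost every solution stays away from singular $\M$.} Let $T=\infty$, and let $m(s)$ be the least eigenvalue of $\M(s)$. Any limit point of $\z(s)$ with $\M\succ0$ is a fixed point, since otherwise each visit near it would add a fixed amount to $\int\|\dot\z\|^2ds$. By Lemma~\ref{lem:fp}, the limit values of $m(s)$ lie in $\{0,c_1,\dots,c_N\}$. They form an interval, so $m(s)$ converges. We show that the limit is zero only on a null set.

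Let $\bxi_1,\dots,\bxi_{KN}$ be the derivatives of $\z(s)$ with respect to the entries of $\W_0$. Let $\mathcal P_s$ be their span, and put $\Gamma_{kl}=Q(\bxi_k,\bxi_l)$. By \eqref{eq:cone}, $\boldsymbol\Gamma\succeq e^{-2s}\I$. So $Q$ is positive definite on the $KN$-dimensional space $\mathcal P_s$, and $\bxi\mapsto\delta\W$ maps $\mathcal P_s$ onto $\R^{K\times N}$. Evaluating $\tr(\boldsymbol\Gamma^{-1}\dot{\boldsymbol\Gamma})$ in a $Q$-orthonormal basis and using \eqref{eq:cone} with $\beta=1$, we get
\[
\tfrac12\tfrac d{ds}\log\det\boldsymbol\Gamma\ge\max_{\v0\ne\bxi\in\mathcal P_s}\frac{G(\bxi)}{Q(\bxi)}-KN .
\]
Take unit vectors $\v v$ with $\M\v v=m\v v$ and $\v u\in\operatorname{span}(\v u_1,\dots,\v u_{K+1})$ with $\F\Cov\v u=\v0$. Choose $\bxi\in\mathcal P_s$ with $\delta\W=\v v\v u^\top$. Then $Q(\bxi)\le1$, and by the Cauchy--Schwarz inequality,
\[
G(\bxi)\ge\frac{\|\v v^\top(\delta\W-\delta\M\,\F)\Cov^{1/2}\|^2}{m}\ge\frac{\left(\v v^\top(\delta\W-\delta\M\,\F)\Cov\v u\right)^2}{m\,\v u^\top\Cov\v u}=\frac{\v u^\top\Cov\v u}{m}\ge\frac{c_{K+1}}m .
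\]
So $m(s)\to0$ forces $\det\boldsymbol\Gamma\to\infty$. Because $Q(\bxi)\le\|\delta\W\|^2$, we have $\det\boldsymbol\Gamma\le(\det\partial\W(s)/\partial\W_0)^2$. By Lemma~\ref{lem:null}(ii), this happens only on a null set.

\emph{Step 5: The remaining solutions converge.} Their orbits have compact closure in $\{\M\succ0\}$, where $V$ is analytic, and $V$ equals its limit $V_\infty$ on the limit set. By \eqref{eq:grad}, $\|\nabla V\|=O(\|\dot\z\|)$ along the orbit. If $V=V_\infty$ at some time, the solution is stationary. Otherwise, \eqref{eq:lyap} and the {\L}ojasiewicz inequality give $\|\dot\z\|\le-\mathrm{const}\cdot\frac d{ds}(V-V_\infty)^{1-\theta}$ for large $s$. So the orbit has finite length and converges to a fixed point.

\emph{Step 6: The limit is almost always principal.} Because $\M_0$ is fixed, this needs a transversality argument. Consider a non-principal fixed point with Jacobian $\m J$. By Lemma~\ref{lem:local}(a), $\m J\bze=\nu\bze$ for some $\nu>0$ and $\bze\neq\v0$. Applying \eqref{eq:cone} to $e^{\nu s}\bze$ gives $(\nu+\beta)Q(\bze)>0$. By \eqref{eq:grad}, $\m J$ is self-adjoint for $Q$. The center-stable subspace lies in the range of $\m J-\nu\I$, so it is $Q$-orthogonal to $\bze$.

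It follows that the center-stable subspace contains no $KN$-dimensional subspace on which $Q\ge0$. Indeed, adjoining $\bze$ would give such a subspace of dimension $KN+1$. That subspace would contain a nonzero vector with $\delta\W=\m0$, on which $Q<0$. By compactness of the Grassmannian, after shrinking $\mathcal N$, no tangent space of $\mathcal S\cap\mathcal N$ contains such a $KN$-dimensional subspace either.

For an integer $k$, the derivative of $\W_0\mapsto\z(k)$ has range $\mathcal P_k$, which is therefore never tangent to $\mathcal S\cap\mathcal N$. So wherever $\z(k)\in\mathcal S\cap\mathcal N$, one of the local defining functions of $\mathcal S$, composed with this map, has nonzero gradient. The set of such $\W_0$ thus lies locally in a $C^1$ hypersurface, and is null. Countably many neighborhoods $\mathcal N$ cover the non-principal fixed points, and a solution converging to one of these points lies in some $\mathcal S\cap\mathcal N$ at some integer time. Hence almost every solution converges to a principal fixed point. The convergence is exponential by Lemma~\ref{lem:local}(b).
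\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
The first $i$ equations of \eqref{eq:cascade} form a closed system. We prove the claim for this system by induction on $i$, using Fubini's theorem. Fix a global solution $\m V(s)=[\w_1,\dots,\w_{i-1}]$ that converges exponentially to one of the stated points, and put
\[
\B(s)=\Cov-\Cov\m V(\m V^\top\Cov\m V)^{-1}\m V^\top\Cov,
\]
with $\B=\Cov$ if $i=1$. Then $\m0\preceq\B\preceq\Cov$ and $\rank\B=\rank\Cov-i+1\ge2$. Also $\B(s)\to\B_\infty=\sum_{j\ge i}c_j\v u_j\v u_j^\top$ exponentially. Dropping the index $i$, we have $\Cov\v g=\B\w$ and $m=(\w^\top\B\w)^{1/p}$. So
\[
\dot\w=\nabla\psi-\w,\qquad \psi=\frac p{2p-2}(\w^\top\B\w)^{1-1/p},\qquad \nabla^2\psi=\frac1m\left(\B-\frac2p\,\frac{\B\w\w^\top\B}{\w^\top\B\w}\right).
\]
The function $\psi$ is a multiple of a seminorm raised to the power $1$ or $4/3$. It is convex, so two solutions satisfy $\frac d{ds}\|\w-\tilde\w\|^2\ge-2\|\w-\tilde\w\|^2$. Its gradient is $O(\|\w\|^{1-2/p})$, so $\w$ and $\dot\w$ are bounded, uniformly for bounded $\w(0)$. Thus Lemma~\ref{lem:null} applies. A solution can end in finite time only on $\{(s,\w):\B(s)\w=\v0\}$, a manifold of dimension at most $N-1$. So almost every solution is global.

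The seminorm equals $\|\w-\m V(\m V^\top\Cov\m V)^{-1}\m V^\top\Cov\w\|_\Cov$, which is locally Lipschitz in $\m V$. Hence $\partial_s\psi=O(\|\dot{\m V}\|)$ is integrable. The identity $\frac d{ds}(\frac12\|\w\|^2-\psi)=-\|\dot\w\|^2-\partial_s\psi$ then gives $\int\|\dot\w\|^2ds<\infty$. As in Step 4 above, every limit point with $m>0$ satisfies $\B_\infty\w=m\w$, and $m(s)$ converges to some $m_\infty\in\{0,c_i,\dots,c_N\}$.

Suppose $m_\infty=0$. The divergence of the equation for $\w$ is at least $(\tr\B-\lambda_{\max}(\B))/m-N$. The numerator tends to $\sum_{j>i}c_j>0$, so the divergence tends to infinity. By Liouville's formula and Lemma~\ref{lem:null}(ii), this case is null.

Suppose $m_\infty>0$, and let $\bar\w$ be the orthogonal projection of $\w$ on the eigenspace of $\B_\infty$ for $m_\infty$. Then $\w-\bar\w\to\v0$ and $\|\bar\w\|\to m_\infty^{(p-1)/2}$. Moreover,
\[
\dot{\bar\w}=(m_\infty/m-1)\bar\w+O(\|\B-\B_\infty\|),
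\]
so $\bar\w/\|\bar\w\|$ has an integrable derivative, and $\w$ converges. At the limit, the Jacobian of the first $i$ equations is block triangular with last block $\nabla^2\psi-\I$. If $m_\infty<c_i$, this block has the eigenvalue $c_i/m_\infty-1>0$, so this case is null by the center-stable manifold theorem. If $m_\infty=c_i$, the limit is $\pm c_i^{(p-1)/2}\v u_i$. The block then has the eigenvalues $-1$ (on $\v u_j$, $j<i$), $-2/p$ (on $\v u_i$), and $c_j/c_i-1$ (on $\v u_j$, $j>i$). They are negative, so the convergence is exponential.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\widehat\W_0$ be as in Lemma~\ref{lem:cascade}, with limit $\widehat\W_*$. We bring the system into the form of Lemma~\ref{lem:scales}. For $i>j$, put
\[
d_j=M_{jj},\qquad \mu_{ij}=\frac{\lambda_jM_{ij}}{\lambda_id_j},\qquad \kappa_j=\frac{\lambda_j^2}\tau,
\]
and let $d_K=M_{KK}$, $\kappa_K=\lambda_K^2/\tau$, and $\kappa_{K+1}=1$. By \eqref{eq:sep}, $\kappa_{j+1}\le\rho^2\kappa_j$ for $1\le j\le K$. By \eqref{eq:free}, the rows $\v f_i^\top$ of $\La^{-1}\F$ are given by
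\[
\v f_i=\frac{\v v_i}{d_i}-\sum_{j>i}\frac{\lambda_j^2}{\lambda_i^2}\,\frac{\mu_{ji}\w_j}{d_j},\qquad \v v_i=\w_i-\sum_{j<i}\mu_{ij}\w_j .
\]
The system \eqref{eq:dyn} becomes
\[
\dot\w_i=\Cov\v f_i-\w_i,\qquad
\dot d_j=\kappa_j\left(\|\v f_j\|_\Cov^2-d_j^{p-2}\right),\qquad
\dot\mu_{ij}=\kappa_j\left(\frac{\ip{\v f_i}{\v f_j}_\Cov}{d_j}-(p-2)\frac{\lambda_i}{\lambda_j}\mu_{ij}\right)-\mu_{ij}\frac{\dot d_j}{d_j}.
\]
Write $\w_i=\v g_i+\sum_{j<i}b_{ij}\v g_j$, where the $b_{ij}$ are smooth functions of $\widehat\W$. Then
\begin{equation}\label{eq:e}
\v v_i=\v g_i+\sum_{j<i}e_{ij}\v g_j,\qquad e_{ij}=b_{ij}-\mu_{ij}-\sum_{j<l<i}\mu_{il}b_{lj}.
\end{equation}
With $q_j=\log(d_j/m_j)$, we take as coordinates
\[
\z_j=(q_j,e_{j+1,j},\dots,e_{Kj})\quad(1\le j\le K),\qquad \z_{K+1}=\widehat\W-\widehat\W_* .
\]
The relation \eqref{eq:e} is triangular, so this change of variables is a diffeomorphism onto a product of open sets. The point $\z=\v0$ is a principal fixed point. Since $\M_0$ is diagonal, all $\mu_{ij}$ vanish initially, so the initial point $\z^0$ does not depend on $\La$ or $\tau$.

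With $h_j=(\|\v v_j\|_\Cov^2-d_j^p)/d_j^3$, the equations read
\[
\dot q_j=\kappa_j(h_j+\cdots),\qquad
\dot e_{ij}=\kappa_j\left(-\frac{\ip{\v v_i}{\v v_j}_\Cov}{d_id_j^2}+\mu_{ij}h_j+\cdots\right),\qquad
\dot\w_i=\frac{\Cov\v v_i}{d_i}-\w_i+\cdots .
\]
The displayed terms define functions $\v H_j$ that do not involve $\La$ or $\tau$. The omitted terms $\v r_j$ have three sources: the differences $\v f_k-\v v_k/d_k$, the term $(\lambda_i/\lambda_j)\mu_{ij}$, and the derivatives of $\widehat\W$ and of the $\mu_{il}$ with $l>j$. Each omitted term has a factor $\lambda_l/\lambda_k$ or $\kappa_l/\kappa_k$ with $l>k$, which is at most $\rho$. The remaining factor vanishes at $\z=\v0$ and is Lipschitz on compact sets, uniformly in $\La$ and $\tau$. So $\|\v r_j\|=O(\rho\|\z\|)$ on every compact set.

Consider layer $j\le K$. When $\z_1,\dots,\z_{j-1}$ vanish, $\v v_j=\v g_j$ and $\ip{\v v_i}{\v v_j}_\Cov=e_{ij}m_j^p$. The numbers $m_j$, $d_i$ ($i>j$), and $\bar\mu_{ij}=\mu_{ij}+e_{ij}$ depend only on the later blocks, so they are frozen. The layer is
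\[
\dot q_j=h_j=\frac{m_j^p-d_j^p}{d_j^3},\qquad \dot e_{ij}=-\frac{m_j^p}{d_id_j^2}\,e_{ij}+(\bar\mu_{ij}-e_{ij})h_j,\qquad d_j=m_j\exp(q_j).
\]
From any initial value, $q_j\to0$ and $h_j\to0$. Each $e_{ij}$ then solves a linear equation whose coefficient has a negative limit and whose forcing tends to zero, so $e_{ij}\to0$. The Jacobian at $\z_j=\v0$ is triangular with negative diagonal.

Layer $K+1$ is \eqref{eq:cascade}, which meets the hypotheses of Lemma~\ref{lem:scales} by Lemma~\ref{lem:cascade}. For small $\rho$, Lemma~\ref{lem:scales} now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spurious}]
We first take $N=2$ and $\Cov=\diag(c_1,c_2)$, and we ignore \eqref{eq:assume} until Step 4. In this proof $\w_1,\w_2\in\R^3$ denote the columns of $\W$.

\emph{Step 1: A family of fixed points.} For $(\lambda,\sigma)$ near $(1,\frac12)$, set
\[
\La=\diag(\lambda,1,1),\qquad 1/c_1=2-\sigma-\lambda,\qquad 1/c_2=\sigma,\qquad d=c_1(1-\sigma/\lambda).
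\]
Let $\v e=(1,0,0)^\top$, $\v e_\pm=(0,1,\pm1)^\top/\sqrt2$, and $\v a=-\sqrt d\,\v e+\sqrt\sigma\,\v e_+$. Define
\[
\M=\v a\v a^\top+(2-\sigma)\v e_-\v e_-^\top,\qquad \w_1=\sqrt{c_1}\,\La\v a,\qquad \w_2=\sqrt{c_2(2-\sigma)}\,\v e_- .
\]
Then $\M_{\rm d}=\diag(d,1,1)$, and in the basis $(\v e,\v e_+,\v e_-)$,
\[
\A=\begin{pmatrix}1/d&\sqrt{\sigma/d}&0\\ \sqrt{\sigma/d}&2-\sigma&0\\0&0&\sigma\end{pmatrix}.
\]
Multiplying out gives $\A\w_j=\w_j/c_j$. Hence $\F\Cov=\W$ and $\F\Cov\F^\top=\sum_j\w_j\w_j^\top/c_j=\La\M\La$, so this is a fixed point. Its $12\times12$ Jacobian has the form $\m J_\tau=\diag(\I_6,\tau^{-1}\I_6)\m J_1$.

\emph{Step 2: The symmetric case.} Let $(\lambda,\sigma)=(1,\frac12)$, $\v n=(1,1,1)^\top/\sqrt3$, and $\Pj=\I-\v n\v n^\top$. Then
\[
\Cov=2\I,\qquad \M=\tfrac32\Pj,\qquad \A=\tfrac12\Pj+2\v n\v n^\top,\qquad \m P:=\W\W^\top=3\Pj .
\]
The kernel of $\delta\W\mapsto\delta\m P$ is spanned by the rotation $(\delta\w_1,\delta\w_2)=(\w_2,-\w_1)$. With $\delta\M=\m0$, this is a null vector of $\m J_\tau$. The other eleven eigenvalues are those of
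\begin{align*}
\delta\dot{\m P}&=6(\delta\A\,\Pj+\Pj\,\delta\A)+3(\v n\v n^\top\delta\m P+\delta\m P\,\v n\v n^\top),\\
\tau\,\delta\dot\M&=3(\delta\A\,\Pj+\Pj\,\delta\A)+2\A\,\delta\m P\,\A-\delta\M
\end{align*}
on $\{\v n^\top\delta\m P\,\v n=0\}$, where $\delta\A=-2\,\delta\M_{\rm d}+\delta\M_{\rm d}\M+\M\,\delta\M_{\rm d}-\delta\M$. This space splits into invariant subspaces of dimensions $3$, $4$, and $4$.

On the first, $\delta\m P=x\Pj$ and $\delta\M=u\Pj+v\v n\v n^\top$, and
\[
\dot x=4(v-u),\qquad \tau\dot u=\tfrac12x-3u+2v,\qquad \tau\dot v=-v .
\]
The characteristic polynomial $(\tau\nu+1)(\tau\nu^2+3\nu+2)$ is stable.

For the other two, let $\m D$ run over a basis of the traceless diagonal matrices. Put $\m T=\Pj\m D\Pj$ and $\m Z=\m D-\m T$, whose diagonal parts are $\frac13\m D$ and $\frac23\m D$. For $\delta\m P=x\m T+y\m Z$ and $\delta\M=u\m T+v\m Z$, we find $\delta\A=\frac23(v-u)\m T-\frac16(u+8v)\m Z$ and
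\[
\dot x=8(v-u),\qquad \dot y=3y-u-8v,\qquad \tau\dot u=\tfrac12x-5u+4v,\qquad \tau\dot v=2y-\tfrac12u-5v .
\]
The characteristic polynomial is
\[
\sum_ka_k\nu^k=\tau^2\nu^4+\tau(10-3\tau)\nu^3+(27-10\tau)\nu^2+(29-12\tau)\nu+6 .
\]
For $0<\tau\le1$, all $a_k$ are positive and $a_3a_2a_1\ge2023\tau>1441\tau^2\ge a_4a_1^2+a_3^2a_0$. So it is stable by the Routh--Hurwitz criterion.

\emph{Step 3: Uniformity in $\tau$.} The equations above show that the $\M$-block of $\m J_1$ is stable. Its Schur complement has as eigenvalues $0$, the root of $3\nu+2$, and the roots of $27\nu^2+29\nu+6$, each of the latter twice. Suppose $\tau\to0$ while a matrix $\m J_1$ tends to its value in the symmetric case. Then six eigenvalues of $\m J_\tau$ tend to those of this Schur complement, and the other six, multiplied by $\tau$, tend to those of the $\M$-block. By Step 2 and compactness of $[0,1]$, there is a neighborhood $\mathcal J$ of the symmetric-case $\m J_1$ with the following properties. On $\mathcal J$, the matrix $\m J_\tau$ has at least eleven eigenvalues with negative real part for every $\tau\in(0,1]$, the Schur complement has at least five, and the $\M$-block is stable. If in addition $\det\m J_1>0$, then the last eigenvalue is negative, both for $\m J_\tau$ and for the Schur complement.

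\emph{Step 4: The last eigenvalue.} Fix $\lambda<1$ close to $1$, and vary $\epsilon=1/c_2-1/c_1=2\sigma+\lambda-2$ near $0$, so that $\m J_1\in\mathcal J$. At $\epsilon=0$, the matrix $\Cov$ is scalar, and the rotation $(\w_2,-\w_1)$ is again a null vector. This eigenvalue is simple, so it continues to a real eigenvalue $\nu(\epsilon)$ of $\m J_1$ with a continuous eigenvector. We have $\nu\,\delta\w_j=(c_j\A-\I)\delta\w_j+c_j\,\delta\A\,\w_j$. As $\A$ and $\delta\A$ are symmetric and $\A\w_j=\w_j/c_j$, it follows that
\[
\nu\left(\w_2^\top\delta\w_1/c_1-\w_1^\top\delta\w_2/c_2\right)=\epsilon\left(\w_2^\top\delta\w_1+\w_1^\top\delta\w_2\right).
\]
Therefore, with the right-hand sides evaluated at $\epsilon=0$,
\[
\lim_{\epsilon\to0}\frac{\nu(\epsilon)}\epsilon=c_1\frac{\|\w_2\|^2-\|\w_1\|^2}{\|\w_1\|^2+\|\w_2\|^2}=\frac{2c_1^3\lambda(1-\lambda)}{\|\w_1\|^2+\|\w_2\|^2}>0 .
\]
For small $\epsilon<0$ we get $\nu<0$ and $\det\m J_1>0$. By Step 3, the fixed point is linearly stable for all $\tau\in(0,1]$. By the implicit function theorem it persists, with $\m J_1\in\mathcal J$ and $\det\m J_1>0$, when we perturb $\La$ slightly to make its entries distinct.

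Now relabel the neurons and the two inputs in decreasing order. Append $N-2$ input coordinates with variances $\frac13,\frac14,\dots,\frac14$, and zero columns to $\W$. The Jacobian gains the decoupled blocks $c_j\A-\I$, $j\ge3$. They are stable because the eigenvalues of $\A$ are close to $\frac12,\frac12,2$. Assumption \eqref{eq:assume} holds, $\rank\F=2$, and $\F\v u_3=\v0$.

\emph{Step 5: The initial value $\M_0=\I$.} Zero columns of $\W$ remain zero, so we may again take $N=2$. In the symmetric case, freeze $\W$ at its fixed-point value and start from $\M=\I$. In the time $s/\tau$, the solution is $\M=u\Pj+v\v n\v n^\top$, where
\[
\dot u=\frac{54(u+2v)^2}{(2u+v)^4}-u,\qquad \dot v=-v,\qquad u(0)=v(0)=1 .
\]
Here $\dot u>0$ at $u=1$ and $\dot u<0$ for large $u$, so $u$ stays in a compact subset of $[1,\infty)$. As $v\to0$, the right-hand side tends to $27/(8u^2)-u$, and so $u\to\frac32$. Thus the frozen equation carries $\I$ to the fixed-point value of $\M$. Since the $\M$-block is stable, this remains true for the fixed point $(\W_*,\M_*)$ of Step 4, if we chose it close enough to the symmetric case.

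Let $\M(\W)$ be the smooth branch of zeros of $\dot\M$ through this fixed point. Apply Lemma~\ref{lem:scales} with $\z_1=\M-\M(\W)$, $\z_2=\W-\W_*$, $\kappa_1=1/\tau$, $\kappa_2=1$, and $\v r_1=-\tau\,D\M(\W)\dot\W$. The Jacobian of the second layer is the Schur complement, which is stable by Step 3. So for small $\tau$, the point $(\W_*,\I)$ lies in the basin. The basin is open in the full space, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
Let $\v f$ be the vector field \eqref{eq:dyn}, and let $\z_t$ be the weights before input $t$. The conditional mean of the next step is $\alpha_t\v f(\z_t)$. By hypothesis, $\z_1$ lies in the basin of an exponentially stable principal fixed point. Let $U$ be a Lyapunov function on that basin. Choose $\ell>(1+2/\epsilon)U(\z_1)$, and let $T$ be the first time that $\z_t$ leaves $\{U\le\ell\}$.

Before $T$, the steps are $O(\alpha_t)$. So for small $\bar\alpha$ they stay in a fixed compact subset of the basin. For $t<T$, Taylor's theorem gives a constant $b$ with
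\[
\mathbb E\left[U(\z_{t+1})\mid\z_1,\dots,\z_t\right]\le U(\z_t)+\alpha_t(\nabla U\cdot\v f)(\z_t)+b\alpha_t^2 .
\]
Thus $U(\z_{\min(t,T)})+b\sum_{k\ge t}\alpha_k^2$ is a nonnegative supermartingale. By the maximal inequality, $\mathbb P(T<\infty)\le(U(\z_1)+b\bar\alpha)/\ell$, which is at most $\epsilon$ for small $\bar\alpha$. Almost surely on $\{T=\infty\}$, the sequence $U(\z_t)$ converges and $\sum_t\alpha_t|(\nabla U\cdot\v f)(\z_t)|<\infty$. Since $\sum_t\alpha_t=\infty$, the limit of $U(\z_t)$ is zero.
\end{proof}

\end{document}
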